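# How Far Added Variables Can Lower the Learning Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract:** Over the real field, enlarging a learning model can lower its learning coefficient. We ask how low the local learning coefficient of a given analytic model can be made in this way. In every dimension, the infimum over all analytic enlargements lies between the complex log canonical threshold, suitably normalized, and twice that number. One added variable suffices to approach the infimum. For at most three parameters, and for homogeneous equations satisfying a nonsingularity condition, the infimum is exactly the complex threshold. This equality has counterexamples in every dimension from seven on. For quaternion and octonion multiplication, no enlargement lowers the coefficient at all, although it is 4/3 and 8/5 times the complex threshold. We also compute the infimum for Vandermonde matrix-type singularities with one input, one output and fixed weights without cancellation.

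## 1. Introduction

The learning coefficient λ governs the leading term of the Bayesian generalization error. It is the real log canonical threshold of the Kullback function [2], and it replaces half the number of parameters in model selection for singular models [3]. One would therefore expect a larger model to have a coefficient at least as large.

Aoyagi [1] studied this point in connection with her method to add variables. For homogeneous functions, a nonzero constant can be made a variable without changing λ. She also remarked that, in general, a new variable can lower λ. Over the complex field, the restriction theorem [4] excludes this. The simplest instance is

$$K(w)=(w_1^2+\cdots+w_d^2)^2,\qquad \tilde K(w,t)=(w_1^2+\cdots+w_d^2-t)^2,$$

whose coefficients are $d/4$ and $1/2$.

In this paper, we fix a model and take the infimum $\lambda^\flat$ of the local learning coefficients of all its analytic enlargements. The complex threshold $\lambda^{\mathbb C}$, normalized to be $d/2$ for regular models, is a lower bound. Can real added variables always bring the coefficient down to this bound? We prove the following.

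- In all dimensions, $\lambda^{\mathbb C}\le\lambda^\flat\le2\lambda^{\mathbb C}$ (Theorem 2). By the example above, no such bound holds for λ itself.
- For $d\le3$, we always have $\lambda^\flat=\lambda^{\mathbb C}$ (Theorem 3). The same holds in all dimensions for homogeneous equations that cut out a chain of nonsingular projective complete intersections (Theorem 4).
- For every $d\ge7$, there are models with $\lambda^\flat>\lambda^{\mathbb C}$. The ratio reaches $8/5$ for $d=16$ (Theorem 5).

The closest earlier results concern the stability of integrals. Complex thresholds are semicontinuous under deformation [4,8]. Real thresholds are stable in two variables, by the work of Karpushkin [6], and Varchenko [5] gave a counterexample in three. Phong, Stein and Sturm [7] proved that in three variables the finiteness of $\int|f|^{-\delta}$ is stable when $\delta<2/\operatorname{ord}f$. Saito [9] compared the real and complex thresholds, and Jaudon [10] recently gave examples where restriction and semicontinuity fail over the reals.

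These works give conditions for stability or examples of instability. We determine what exponent survives for a given function. By Theorem 1, $\lambda^\flat$ is the supremum of the exponents in sublevel set estimates that are uniform under analytic deformations. Theorem 3 thus identifies that supremum for every analytic map of three variables, without a restriction on the exponent.

Section 2 sets up the problem. Section 3 contains the theorems and two applications, and Section 4 lists what remains open. The three-variable case is proved in Appendices A and B.

## 2. Learning Coefficients and Added Variables

Throughout, $f=(f_1,\dots,f_m):(\mathbb R^d,0)\to(\mathbb R^m,0)$ is a nonzero real analytic germ. Set

$$\lambda(f)=\sup\{\eta:\ \|f\|^{-2\eta}\text{ is integrable near }0\in\mathbb R^d\},$$
$$\lambda^{\mathbb C}(f)=\sup\{\eta:\ \|f\|^{-4\eta}\text{ is integrable near }0\in\mathbb C^d\}.$$

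Thus $2\lambda^{\mathbb C}(f)$ is the usual log canonical threshold of the ideal $\langle f_1,\dots,f_m\rangle$.

**Definition 1.** An *extension* of $f$ is a real analytic germ $F(w,t)$ at $0\in\mathbb R^d\times\mathbb R^k$, for some $k$, with values in $\mathbb R^m$ and $F(w,0)=f(w)$. We define

$$\lambda^\flat(f)=\inf\{\lambda(F):F\text{ is an extension of }f\}.$$

This definition describes the enlargements of a regression model with standard Gaussian noise. Let $h(w)$ be the regression function minus the true one. Assume that $h(0)=0$ and that $h$ is a convergent power series with coefficients in $L^2(q)$, where $q$ is the input distribution. The Kullback function is $\|h(w)\|^2/2$.

Choose $\xi_i\in L^2(q)$ such that the functions $f_i=\langle h,\xi_i\rangle$ generate the same ideal as all the functions $\langle h,\xi\rangle$. Division by this ideal is performed by bounded linear operators on a small polydisc [11]. Hence $h=\sum f_ie_i$ with analytic $L^2(q)$-valued $e_i$, and the local learning coefficient for a positive smooth prior is $\lambda(f)$.

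An extension $F$ gives the enlarged model $\tilde h=\sum F_ie_i$, with $\|\tilde h\|\le C\|F\|$. Conversely, an analytic enlargement $\tilde h$ gives the extension $F_i=\langle\tilde h,\xi_i\rangle$, with $\|F\|\le C\|\tilde h\|$. The infimum over enlarged models is therefore $\lambda^\flat(f)$.

We use three standard inequalities. For an extension $F$ and the maximal ideal $\mathfrak m$,

$$\lambda(f)\ge\lambda^{\mathbb C}(f),\qquad \lambda^{\mathbb C}(F)\ge\lambda^{\mathbb C}(f),\qquad \lambda^{\mathbb C}(\langle f\rangle+\mathfrak m^n)\le\lambda^{\mathbb C}(f)+\frac d{2n}.\tag{1}$$

The first follows from a resolution defined over $\mathbb R$, on which λ is a minimum over only the divisors with real points [9,10]. The others are the restriction and subadditivity theorems [4].

**Lemma 1.** *If the components of $g\ne0$ belong to $\langle f\rangle$, then $\lambda^\flat(g)\le\lambda^\flat(f)$. In particular, $\lambda^\flat$ depends only on the ideal.*

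(Proof) Write $g=M(w)f$. If $F$ extends $f$, then $MF$ extends $g$, and $\|MF\|\le C\|F\|$. Q.E.D.

## 3. Main Theorems and Applications

**Definition 2.** A number $\eta\ge0$ is a *uniform exponent* of $f$ if every extension $F$ admits $\rho,C>0$ such that

$$\operatorname{vol}\{w\in[-\rho,\rho]^d:\|F(w,t)\|^2\le\varepsilon\}\le C\varepsilon^\eta\qquad(\|t\|\le\rho,\ \varepsilon>0).\tag{2}$$

Below, "subanalytic" means globally subanalytic. We use the uniform finiteness and analytic curve selection properties of such sets [12].

**Lemma 2.** *Let $S_p\subset[-1,1]^d$ be a subanalytic family and let $0<\delta<1$. There are a subanalytic function $V\ge0$ and a constant $C$ such that $V(p)\le\operatorname{vol}S_p\le CV(p)^{1-\delta}$.*

(Proof) For $d=1$, the set $S_p$ consists of a bounded number of intervals, so its length is subanalytic. For $d>1$, let $L(p,w')$ be the length of the fiber of $S_p$ over $w'\in\mathbb R^{d-1}$. Let $V'(p,r)$ be given by induction for the family $\{w':L(p,w')\ge r\}$, and put $V(p)=\sup_{0<r\le2}rV'(p,r)$. Then

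$$V(p)\le\operatorname{vol}S_p=\int_0^2\operatorname{vol}\{L\ge r\}\,dr\le C\int_0^2\bigl(V(p)/r\bigr)^{1-\delta}dr.$$

Q.E.D.

**Theorem 1 (One variable suffices).** *The number $\lambda^\flat(f)$ is the supremum of the uniform exponents of $f$. It is also the infimum of $\lambda(F)$ over the extensions with one added variable.*

(Proof) Denote the last infimum by $\lambda_1$. Integrating (2) in $t$ shows that every uniform exponent is at most $\lambda^\flat(f)$, and clearly $\lambda^\flat(f)\le\lambda_1$.

Suppose that some $\eta$ with $0<\eta<\lambda_1$ is not a uniform exponent, and let $F$ be an extension for which (2) fails. Taking $\rho=1/j$ and $C=j$ gives a sequence $(\rho_j,t_j,\varepsilon_j)\to0$ along which the volume in (2) exceeds $\varepsilon_j^\eta$. Choose a rational $\eta'\in(\eta,\lambda_1)$, and apply Lemma 2 with $\eta/(1-\delta)<\eta'$. For large $j$, the sequence lies in the subanalytic set

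$$\{(\rho,t,\varepsilon):\rho>0,\ \varepsilon>0,\ V(\rho,t,\varepsilon)\ge\varepsilon^{\eta'}\}.$$

Hence there is an analytic arc $(\rho(s),t(s),\varepsilon(s))$ through the origin that lies in this set for small $s>0$. Let $p\ge1$ be the order of $\varepsilon(s)$, and put $F_n(w,s)=F(w,t(s^n))$. On any neighborhood of the origin, for some $s_0>0$,

$$\int\|F_n\|^{-2\theta}\,dw\,ds\ge\int_0^{s_0}\varepsilon(s^n)^{\eta'-\theta}\,ds.$$

Thus $\lambda(F_n)\le\eta'+1/(np)$. This is less than $\lambda_1$ for large $n$, a contradiction. Q.E.D.

**Theorem 2 (A bound independent of the dimension).** *For every $f$,*

$$\lambda^{\mathbb C}(f)\le\lambda^\flat(f)\le\min\{\lambda(f),\,2\lambda^{\mathbb C}(f)\}.$$

(Proof) The lower bound follows from (1), and $f$ is an extension of itself. Now let

$$F(w,t)=\operatorname{Re}f(w+it),\qquad t\in\mathbb R^d.$$

This is an extension, and $\|F(w,t)\|\le\|f(w+it)\|$. If $\|F\|^{-2\eta}$ is integrable near $0\in\mathbb R^{2d}$, then $\|f\|^{-2\eta}$ is integrable near $0\in\mathbb C^d$. Hence $\eta\le2\lambda^{\mathbb C}(f)$. Q.E.D.

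To remove the factor two, we add variables inside an expression for $f$. The *weighted order* of a polynomial is the least weight of its monomials. The following pigeonhole argument is of the kind familiar from lower bounds in Vinogradov's mean value problem.

**Lemma 3.** *Give $w_i$ the weight $a_i>0$. Let $\varphi_1,\dots,\varphi_l$ be polynomials of weighted orders at least $e_1,\dots,e_l>0$, and give a new variable $U_j$ a weight $\gamma_j\ge e_j$. Suppose that $f(w)=P(w,\varphi(w))$, where the components of $P(w,U)$ are polynomials of weighted order at least $N>0$. Then*

$$\lambda^\flat(f)\le\frac{\sum_ia_i+\sum_j(\gamma_j-e_j)}{2N}.$$

(Proof) Let $A$ be the numerator, and put $F(w,t)=P(w,\varphi(w)-t)$. For small $r$, the map $\varphi$ sends the box $\{|w_i|\le r^{a_i}\}$ into $\{|U_j|\le Cr^{e_j}\}$. Cover the latter by $O(r^{-\sum(\gamma_j-e_j)})$ boxes with sides $r^{\gamma_j}$. One of them has a preimage of volume at least $C^{-1}r^A$ in the first box, and its center $t(r)$ tends to $0$. On this preimage, $\|F(w,t(r))\|\le Cr^N$. So every uniform exponent is at most $A/2N$, and Theorem 1 applies. Q.E.D.

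**Theorem 3 (At most three parameters).** *If $d\le3$, then $\lambda^\flat(f)=\lambda^{\mathbb C}(f)$.*

The main step is the following statement, proved in Appendix B. It shows that a difference between the two thresholds always comes from a definite surface, as it does in Varchenko's example.

**Proposition 1.** *Let $f_1,\dots,f_m$ generate an $\mathfrak m$-primary ideal of $\mathbb R[w_1,w_2,w_3]$, and assume that $\lambda(f)>\lambda^{\mathbb C}(f)$. Then there are polynomial coordinates $(x,y,z)$, an integer $k\ge1$, and rational numbers $\gamma>2k$ and $N>0$ with the following property. Give $(x,y,z,U)$ the weights $(1,k,k,\gamma)$. There are a polynomial*

$$\varphi(x,y,z)=x^{2k}+y^2+z^2+(\text{terms of higher weight})$$

*and polynomials $P_i(x,y,z,U)$ of weighted order at least $N$, such that*

$$f_i=P_i(x,y,z,\varphi),\qquad\lambda^{\mathbb C}(f)=\frac{1+\gamma}{2N}.$$

(Proof of Theorem 3) Introducing variables on which $f$ does not depend preserves $\lambda^{\mathbb C}$ and cannot decrease $\lambda^\flat$. So we may take $d=3$.

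First suppose that $\langle f\rangle$ contains a power of $\mathfrak m$. By Lemma 1, we may replace the $f_i$ by polynomials generating an $\mathfrak m$-primary ideal. If $\lambda=\lambda^{\mathbb C}$, we use Theorem 2. Otherwise, Proposition 1 and Lemma 3 give

$$\lambda^\flat(f)\le\frac{(1+2k)+(\gamma-2k)}{2N}=\lambda^{\mathbb C}(f).$$

For general $f$, Lemma 1, this case and (1) give

$$\lambda^\flat(f)\le\lambda^\flat(\langle f\rangle+\mathfrak m^n)\le\lambda^{\mathbb C}(f)+\frac3{2n}.$$

Let $n\to\infty$. The reverse inequality is in Theorem 2. Q.E.D.

**Theorem 4 (A homogeneous case).** *Let $f_1,\dots,f_m$ be real forms of degrees $1\le n_1\le\dots\le n_m$. Assume that, for each $j$, the differentials $df_1,\dots,df_j$ are linearly independent at every nonzero complex common zero of $f_1,\dots,f_j$. Then*

$$\lambda^\flat(f)=\lambda^{\mathbb C}(f)=\min\left\{\frac m2,\ \min_{1\le k\le m}\frac{d+\sum_{j<k}(n_k-n_j)}{2n_k}\right\}.$$

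(Proof) The right side is half the minimum on $\sigma\ge0$ of the piecewise linear function

$$\Theta(\sigma)=d\sigma+\sum_j\max\{1-n_j\sigma,0\}.$$

For $\sigma>0$, apply Lemma 3 with $a_i=\sigma$, $\varphi=f$, $e_j=n_j\sigma$, $\gamma_j=\max\{1,n_j\sigma\}$, $P=U$ and $N=1$. We obtain $2\lambda^\flat\le\Theta(\sigma)$.

For the lower bound, blow up the origin of $\mathbb C^d$. In a chart, $w=sw'$ with one coordinate of $w'$ equal to $1$, and the Jacobian is $s^{d-1}$. At a point of $s=0$, let $k$ be the first index with $f_k(w')\ne0$, or $k=m+1$ if there is none. By the hypothesis and Euler's identity, the functions $u_j=f_j(w')$ with $j<k$ are part of a coordinate system. The ideal becomes

$$\langle s^{n_1}u_1,\dots,s^{n_{k-1}}u_{k-1},s^{n_k}\rangle,$$

with the last generator omitted when $k=m+1$. By the formula for monomial ideals [13], its threshold with this Jacobian is the minimum of $d\sigma+\sum\tau_j$ over nonnegative weights $\sigma,\tau_j$ of $s,u_j$ that give each generator weight at least one. Each such sum is at least $\Theta(\sigma)$. Hence $2\lambda^{\mathbb C}\ge\min\Theta$, and Theorem 2 completes the proof. Q.E.D.

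**Theorem 5 (The complex threshold cannot always be approached).**

1. *Let $D$ be the quaternions ($n=4$) or the octonions ($n=8$), and let $f(x,y)=xy$ on $D\times D=\mathbb R^{2n}$. Then*
$$\lambda^\flat(f)=\lambda(f)=\frac n2,\qquad\lambda^{\mathbb C}(f)=\frac{n+2}4.$$
2. *Let $f(x,y)=\bigl(xy,(\|x\|^2-\|y\|^2)/2\bigr)$ on $\operatorname{Im}\mathbb H\times\mathbb H=\mathbb R^7$. Then $\lambda^\flat(f)\ge5/3$ and $\lambda^{\mathbb C}(f)\le3/2$.*

*Consequently, for every $d\ge7$ there is an $f$ with $\lambda^\flat(f)>\lambda^{\mathbb C}(f)$.*

(Proof) Let $F$ be an extension. Take a smooth cutoff $\chi\ge0$ with small support, equal to $1$ near $0$, and set

$$J(\xi,t)=\int\chi(w)e^{i\xi\cdot F(w,t)}dw.$$

The Fourier transform of the Gaussian gives the usual Esseen-type bound

$$\operatorname{vol}\{\chi=1,\ \|F(\cdot,t)\|^2\le\varepsilon\}\le e^{1/2}\!\int\chi\, e^{-\|F\|^2/2\varepsilon}dw\le C\varepsilon^{m/2}\!\int_{\mathbb R^m}|J(\xi,t)|e^{-\varepsilon\|\xi\|^2/2}d\xi.$$

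Therefore (2) holds with $\eta=\alpha/2$ if $0<\alpha<m$ and, uniformly for small $t$,

$$\int_{\|\omega\|=1}|J(R\omega,t)|\,d\omega\le CR^{-\alpha}\qquad(R\ge1).\tag{3}$$

(1) Since $\|xy\|=\|x\|\|y\|$, we have $\lambda(f)=n/2$. For a unit vector $\omega$, we have $\omega\cdot(xy)=y\cdot(\bar x\omega)$, and $x\mapsto\bar x\omega$ is orthogonal. So $\omega\cdot f$ is a nondegenerate quadratic form in $2n$ variables. Stationary phase with parameters [14, Theorem 7.7.6] and compactness of the sphere give $|J(R\omega,t)|\le CR^{-n}$. Thus (3) holds for all $\alpha<n$, and $\lambda^\flat(f)=n/2$.

Over $\mathbb C$, let $L_x$ be left multiplication and let $\nu(x)=\sum x_i^2$. Then $L_x^TL_x=\nu(x)I$, so $\det L_x=\pm\nu(x)^{n/2}$.

Suppose that $x\ne0$ and $\nu(x)=0$. From $L_x^TL_x=0$, we get $\operatorname{rank}L_x\le n/2$. Choose $x'$ with $x\cdot x'\neq0$. The identity $L_x^TL_{x'}+L_{x'}^TL_x=2(x\cdot x')I$ shows that the rank is exactly $n/2$.

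Near such a point, holomorphic row and column operations reduce $L_x$ to $\operatorname{diag}(I_{n/2},S(x))$. The matrix $S$ vanishes on the smooth hypersurface $\nu=0$, and the determinant formula shows that $S/\nu$ is invertible. The ideal of $f$ is thus $\langle y',\nu y''\rangle$, with $y',y''\in\mathbb C^{n/2}$, and its threshold is $n/2+1$.

Where $\nu(x)\ne0$, the threshold is $n$. In polar coordinates for $x$, the radial integral also has threshold $n$. Hence $2\lambda^{\mathbb C}(f)=n/2+1$.

(2) Take a nonzero complex $x$ with $\nu(x)=0$, and take $y\in\ker L_x$. Then $y$ is not invertible, so $\nu(y)=0$. These points form a cone of codimension $1+2=3$ in the complex zero set of $f$. Hence $2\lambda^{\mathbb C}(f)\le3$.

Write $\omega=(\tau,\sigma)\in\mathbb H\times\mathbb R$. The Hessian of $\omega\cdot f$ is

$$\begin{pmatrix}\sigma I_3&B^T\\B&-\sigma I_4\end{pmatrix},\qquad Bx=\bar x\tau,\quad B^TB=\|\tau\|^2I_3,\quad B^T\tau=0.$$

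Its eigenvalues are $1$ and $-1$, three times each, and $-\sigma$. Near a direction with $\sigma\ne0$, we therefore have $J=O(R^{-7/2})$.

Near a direction $(\tau_0,0)$, let $s$ be the coordinate along $(x,y)=(0,\tau_0)$. Stationary phase in the six orthogonal variables gives

$$J(R\omega,t)=R^{-3}\int e^{iR\Phi(s,\omega,t)}a(s,\omega,t)\,ds+O(R^{-4}),$$

where $\Phi$ is analytic and $a$ is smooth with small support in $s$. Use $(\sigma,\tau/\|\tau\|)$ as coordinates on the sphere. For $t=0$ and $\tau/\|\tau\|=\tau_0$, we have $\Phi=-\sigma s^2/2$. So $\partial_\sigma\partial_s^2\Phi$ is bounded away from zero nearby.

It follows that the length of $\{s:|\partial_s^2\Phi|<\delta\}$, integrated in $\sigma$, is $O(\delta)$. By subanalyticity, the complement of this set is a union of a uniformly bounded number of intervals. Each contributes $O((R\delta)^{-1/2})$ by van der Corput's lemma. Taking $\delta=R^{-1/3}$ and a finite cover of the sphere, we obtain (3) with $\alpha=10/3<5$.

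For $d>7$, introduce variables on which $f$ does not depend. Q.E.D.

### 3.1. Vandermonde Matrix-Type Singularities with Fixed Weights

Fix an integer $Q\ge1$ and real constants $a_1^*,\dots,a_H^*$. With one input and one output, the Vandermonde matrix-type ideal [1] in the variables $b_1,\dots,b_H$ is generated by

$$f_j(b)=\sum_{i=1}^Ha_i^*\,b_i^{Q(j-1)+1},\qquad1\le j\le H.$$

**Corollary 1.** *Assume that $\sum_{i\in S}\zeta_ia_i^*\ne0$ for every nonempty $S\subset\{1,\dots,H\}$ and all $Q$-th roots of unity $\zeta_i$. Then, at $b=0$,*

$$\lambda^\flat(f)=\lambda^{\mathbb C}(f)=\min_{0\le k\le H-1}\frac{2H+Qk(k+1)}{4(Qk+1)}.$$

(Proof) Suppose that $df_1,\dots,df_j$ are dependent at a common zero $b$ of $f_1,\dots,f_j$. By the Vandermonde determinant, the numbers $b_i^Q$ take fewer than $j$ values. Group the indices according to these values. The equations $f_1=\dots=f_j=0$ and the same determinant show that $\sum_{i\in S}a_i^*b_i=0$ for each group $S$. By the assumption, $b=0$. Hence Theorem 4 applies. Q.E.D.

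For $Q=1$, the assumption holds for all positive weights. This is the ideal attached to a univariate normal location mixture with fixed weights and one true component (cf. [16]). Here $\|f\|^2$ is comparable to $f_1^2+\|b\|^4$, so

$$\lambda(f)=\frac{H+1}4,\qquad\lambda^\flat(f)=\sqrt{H/2}+O(1).$$

A single added variable can thus change the growth of the threshold from $H$ to $\sqrt H$.

### 3.2. A Quaternion Linear Network

The network $u\mapsto xyu$, with one quaternion hidden unit and the zero function as truth, has the ideal of Theorem 5(1). Its learning coefficient is $2$, and no analytic enlargement has a smaller local coefficient at the origin.

Reduced rank regression with two inputs, two hidden units, two outputs and zero truth has the same complexified ideal up to a linear change of variables, because $\mathbb H\otimes\mathbb C$ is the algebra of $2\times2$ matrices. Its coefficient is $3/2$ [15]. By Theorem 2, its $\lambda^\flat$ is also $3/2$. Thus the complex singularity alone does not determine $\lambda^\flat$.

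## 4. Conclusions

The complex log canonical threshold determines, within a factor of two, how low added variables can bring a local learning coefficient. It gives the exact infimum for at most three parameters and in the homogeneous case of Theorem 4. Real division algebras obstruct the equality in general.

We have not decided whether $\lambda^\flat=\lambda^{\mathbb C}$ always holds for $d=4,5,6$. We also do not know the supremum of $\lambda^\flat/\lambda^{\mathbb C}$, which Theorems 2 and 5 place in $[8/5,2]$.

## Appendix A

Let $I\subset\mathbb R[w_1,w_2,w_3]$ be $\mathfrak m$-primary, and let $c=2\lambda^{\mathbb C}(I)$. A *valuation* means $u=r\operatorname{ord}_E$, where $r>0$ is rational and $E$ is a prime divisor over the origin on a smooth birational model defined over $\mathbb R$. Its log discrepancy is $A(u)=r(1+\operatorname{ord}_E\mathrm{Jac})$, and $\operatorname{gr}_u$ denotes the associated graded ring. We always have $A(u)\ge c\,u(I)$. We call $u$ *minimizing* if equality holds.

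We use the following known results.

**(A1)** If $u$ has a formally real residue field, then $2\lambda(I)\le A(u)/u(I)$. Indeed, $E$ then has a Zariski dense set of real points [20], and we change variables near a general one.

**(A2)** (Inversion of adjunction [17, Theorem 5.50].) Let $\{s=0\}$ be a smooth divisor in a smooth variety. Suppose that the restriction of $g$ to it has order $\mu\ge1$ along a prime divisor $Z$. Then $\{s=0\}+\mu^{-1}\operatorname{div}g$ is log canonical at the generic point of $Z$.

**(A3)** (Connectedness [17, Theorem 5.48].) On a log resolution of a complex $\mathfrak m$-primary ideal, the union of the divisors computing its threshold is connected.

**(A4)** If exactly one prime divisor $E$ over $\mathbb C^3$ computes the threshold of an $\mathfrak m$-primary ideal, then $E$ is a Kollár component [18, proof of Lemma 1]. The ring $\operatorname{gr}_{\operatorname{ord}_E}\mathbb C[w]$ is then the ring of an orbifold cone over $E$, and hence a normal domain [19, Section 2.4].

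The next lemma uses the standard tie-breaking argument. The use of connectedness to obtain geometric irreducibility follows Kollár [21].

**Lemma 4.** *There is a minimizing valuation $v$ such that $(\operatorname{gr}_v\mathbb R[w])\otimes\mathbb C$ is a normal domain.*

(Proof) Resolve $I$ over $\mathbb R$ by blowups with smooth centers over the origin. Let $E_i$ be the exceptional prime divisors, which are smooth, and put $A_i=A(\operatorname{ord}_{E_i})$ and $N_i=\operatorname{ord}_{E_i}I$. Choose a relatively ample rational divisor $-\sum h_iE_i$. After perturbing it, we may assume that the ratios $h_i/N_i$ are distinct.

For a small rational $\epsilon>0$, the ratio $A_i/(N_i+\epsilon h_i)$ attains its minimum at exactly one divisor $E$, and $\operatorname{ord}_E$ is minimizing. A sufficiently divisible multiple of $\sum(N_i+\epsilon h_i)E_i$ is the divisor of a real $\mathfrak m$-primary ideal $J$.

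The complex divisors computing the threshold of $J$ are exactly the components of $E_{\mathbb C}$, and these are disjoint. By (A3), there is only one. Now apply (A4). Its valuation ideals are stable under conjugation, so its graded ring is the complexification of the real one. Q.E.D.

Fix this $v$. Let $R$ be the local ring of its center on a smooth model, with residue field $\kappa$ and regular parameters $z_1,\dots,z_r$. The *monomial approximation* of $v$ is the monomial valuation $u$ with $u(z_i)=v(z_i)$. We have $u\le v$ on $R$, so there is a graded homomorphism

$$\operatorname{gr}_uR=\kappa[z_1,\dots,z_r]\longrightarrow\operatorname{gr}_vR.$$

Its kernel is a homogeneous prime ideal containing no monomial. The initial form of $g$ lies in the kernel exactly when $v(g)>u(g)$. Thus the kernel is zero exactly when $u=v$.

Suppose that the kernel is generated by an irreducible polynomial $P$. Choose a basis $s,\theta_1,\dots,\theta_{r-1}$ of the group of Laurent monomials in the $z_i$, with $u(s)>0$ and $u(\theta_i)=0$. Then $R[s,\theta^{\pm1}]$ is a smooth chart of the weighted blowup, and $u=v(s)\operatorname{ord}_s$. In this chart, the center of $v$ is the divisor defined by $P$ in the torus $\{s=0\}$. Denote the local ring of this center by $R'$. It is regular of dimension two.

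**Lemma 5.** *In this situation, let $f\in I$ satisfy $u(f)=u(I)$, and let $\mu$ be the multiplicity of $P$ in the initial form of $f$. Then $c\mu\ge1$.*

(Proof) Let $A'$ denote log discrepancy over $R'$, and put $\Delta=A'(v)-v(s)>0$. The order of the Jacobian along $s=0$ gives $A(v)\ge A(u)+\Delta$.

Write $f=s^j\tilde f$ with $s\nmid\tilde f$. Then $\tilde f$ has order $\mu$ modulo $s$. By (A2), $v(\tilde f)\le\mu\Delta$, and this is trivially true if $\mu=0$. Therefore

$$A(u)+\Delta\le A(v)\le c\,v(f)\le c\,u(I)+c\mu\Delta\le A(u)+c\mu\Delta.$$

Q.E.D.

## Appendix B

We prove Proposition 1. The successive improvements of coordinates are in the spirit of Varchenko's adapted coordinates [5] and MacLane's key polynomials [22].

Let $I=\langle f_1,\dots,f_m\rangle$, let $v$ be as in Lemma 4, and put $G=(\operatorname{gr}_v\mathbb R[w])\otimes\mathbb C$. Since $\lambda>\lambda^{\mathbb C}$, (A1) gives:

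$$\text{no minimizing valuation has a formally real residue field.}\tag{4}$$

**Step 1. The first relation among the coordinates.**

Choose real polynomial coordinates $(x,y,z)$ centered at the origin for which $v(x)+v(y)+v(z)$ is maximal. This is possible because the values are discrete and the sum is at most $A(v)$. Order the coordinates so that their values are $a_1\le a_2\le a_3$.

Let $u_0$ be the monomial approximation, with kernel $\mathfrak p\subset\mathbb R[x,y,z]$. By (4), $u_0$ is not minimizing, so $\mathfrak p\ne0$. Since $G$ is a domain, $\mathfrak p_{\mathbb C}$ is prime.

We claim that $\mathfrak p\cap\mathbb R[x,y]=0$. Write $a_1=p\sigma$ and $a_2=q\sigma$ with coprime positive integers $p,q$. If the claim fails, factoring a homogeneous element shows that $\mathfrak p_{\mathbb C}$ contains $y^p-\alpha x^q$ for some $\alpha\ne0$.

Choose integers with $ip+jq=1$. In the fraction field of $G$, the element $T=x^iy^j$ has degree $\sigma$ and satisfies $T^p=\alpha^jx$. By normality, $T\in G$. The least positive degree in $G$ is $a_1$, so $p=1$. The number $\alpha$ is real, because $\mathfrak p_{\mathbb C}$ is stable under conjugation and contains no monomial. Replacing $y$ by $y-\alpha x^q$ now contradicts maximality, and the claim follows.

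Thus $\mathfrak p$ has height one. We write $\mathfrak p=\langle g\rangle$, where $g$ is irreducible over $\mathbb C$, involves $z$, and is weighted homogeneous of some degree $e$. The monomial $z$ does not occur in $g$, since otherwise $(x,y,g)$ would be coordinates with a larger sum. Hence $e\ge a_1+a_3$, and

$$A(u_0)=a_1+a_2+a_3<2e.$$

Take any $f\in I$ with $u_0(f)=u_0(I)$, and let $\mu$ be the multiplicity of $g$ in its initial form. Lemma 5 gives $e\le c\mu e\le c\,u_0(I)<A(u_0)$. Consequently,

$$e<a_1+a_2+a_3,\qquad c\mu<2.\tag{5}$$

**Step 2. All further relations are linear.**

Rescale $v$ so that $a_1,a_2,a_3$ are integers with greatest common divisor one. Let $R'$ be the ring constructed before Lemma 5. Then $v(s)=1$. Put $B=\mathbb R[x,y,z]/\langle g\rangle$, and let $\kappa$ now denote the residue field of $R'$. We have a graded inclusion $B\subset\kappa[s]$, and $\operatorname{Frac}B=\kappa(s)$.

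For regular parameters $(s,h)$ of $R'$, let $u_h$ be the monomial approximation. Suppose that $u_h\ne v$. Its kernel in $\kappa[s,h]$ is then generated by an irreducible homogeneous polynomial, which we can take to be monic in $h$, of degree $\ell\ge1$.

Choose $f\in I$ attaining both $u_0(I)$ and $u_h(I)$. A general linear combination of the generators does so. Let $\mu_h$ be the multiplicity of this polynomial in the $u_h$-initial form of $f$.

Write $f=s^j\tilde f$ as before. Modulo $s$, the function $\tilde f$ is a unit times $h^\mu$. So the initial form of $f$ has degree at most $\mu$ in $h$. Lemma 5 and (5) give $\ell\le c\ell\mu_h\le c\mu<2$. We have proved:

$$\text{if }u_h\ne v,\text{ the kernel is }\langle h-\xi_0s^{v(h)}\rangle\text{ with }\xi_0\in\kappa^\times,\ v(h)\in\mathbb Z,\text{ and }c\mu_h\ge1.\tag{6}$$

The values $v(h)$ are discrete and bounded by $A(v)$. For an $h$ of maximal value, the relation in (6) is impossible, so $v=u_h$. The residue field of $v$ is therefore purely transcendental over $\kappa$. By (4), $\kappa$ is not formally real.

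**Step 3. The normal form of $g$.**

An irreducible real polynomial that changes sign defines a hypersurface with a formally real function field [20, Theorem 4.5.1]. By Step 2, we may therefore assume that $g\ge0$. Its degree in each variable is then even.

By (5), $e<3a_3$, so $g$ has degree two in $z$. The coefficient of $z^2$ has weight $e-2a_3<a_1$ and is thus constant. Hence $e=2a_3$ and $a_3<a_1+a_2$. Completing the square gives

$$g=z^2+r(x,y),\qquad r\ge0.$$

A homogeneous change of coordinates of this kind cannot lower the values of the coordinates. By maximality, it preserves them.

The weight of $r$ is $2a_3<4a_2$, so its degree in $y$ is at most two. If $r$ did not involve $y$, it would be a multiple of an even power of $x$, and $g$ would be reducible over $\mathbb C$. So $r$ has a leading term $\alpha x^jy^2$, with $\alpha>0$ and $j$ even. Since $ja_1=2a_3-2a_2<2a_1$, we have $j=0$.

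Completing the square once more and scaling the variables, we obtain

$$g=x^{2k}+y^2+z^2,\qquad(a_1,a_2,a_3)=(1,k,k).$$

The term in $x$ is present by irreducibility. From now on, we use Steps 1 and 2 in these coordinates.

**Step 4. The polynomial $\varphi$.**

Let $\varphi$ be a real polynomial whose $u_0$-initial form is $g$. Then $s$ and $h=s^{-2k}\varphi$ are regular parameters of $R'$. In particular, $v(\varphi)$ is bounded, and we choose $\varphi$ so that $\gamma=v(\varphi)$ is maximal. We have $\gamma>2k$.

Put $u=u_h$. The Jacobian of the first weighted blowup is a unit times $s^{2k}$, so

$$A(u)=1+(\gamma-2k)+2k=1+\gamma.\tag{7}$$

Let $U=s^{2k}h$ be the initial form of $\varphi$. Then $B[U]\subset\kappa[s,h]=\operatorname{gr}_uR'$.

The products $x^iy^jz^\epsilon g^l$ with $\epsilon\in\{0,1\}$ form a homogeneous basis of $\mathbb R[x,y,z]$. By successive approximation, any nonzero polynomial $f$ is a finite linear combination of the products $x^iy^jz^\epsilon\varphi^l$, plus a polynomial of $u_0$-order greater than $u(f)$. The $u$-initial forms $x^iy^jz^\epsilon U^l$ of these products are linearly independent in $B[U]$. Hence:

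(i) the $u$-initial form of $f$ belongs to $B[U]$;

(ii) $f=P(x,y,z,\varphi)$ for a polynomial $P$ of weighted order $u(f)$, with the weights $(1,k,k,\gamma)$.

**Step 5. The valuation $u$ is minimizing.**

Suppose that it is not. Then $u\ne v$. By (6), the kernel contains $U-\xi$, where $\xi=\xi_0s^\gamma\in\operatorname{Frac}B$ is homogeneous of degree $\gamma$. If $\xi\in B$, subtracting a homogeneous lift of $\xi$ from $\varphi$ increases $v(\varphi)$ and preserves the initial form $g$. So $\xi\notin B$.

The complex surface $\{g=0\}$ is normal. It is the quotient of $\mathbb C^2$ by a cyclic group of order $2k$, through

$$x=XY,\qquad y+iz=X^{2k},\qquad y-iz=-Y^{2k},$$

where $X$ and $Y$ have weight $1/2$. Write $\xi=\beta/\alpha$ with coprime forms $\alpha,\beta\in\mathbb C[X,Y]$.

By normality, $\xi$ has a pole along a curve of the surface. Its polar set is a union of closures of $\mathbb C^\times$-orbits and is stable under complex conjugation.

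No nonzero orbit is itself stable. The two orbits in $x=0$ are exchanged. Every other orbit has a unique point with $x=1$, and this point cannot be real, since $1+y^2+z^2=0$ there. Thus the polar set contains at least two orbits. The form $\alpha$ therefore has at least two linear factors, and its weight is at least $1$.

Take $f$ as in (6). By (i) and Gauss's lemma, $(\alpha U-\beta)^{\mu_h}$ divides the initial form of $f$ in $\mathbb C[X,Y,U]$. Using (6) and (7), we get

$$c\,u(I)=c\,u(f)\ge c\mu_h(1+\gamma)\ge1+\gamma=A(u).$$

This contradicts our supposition.

So $u$ is minimizing. With $N=u(I)$, we have $c=(1+\gamma)/N$, and (ii) supplies the polynomials $P_i$. Q.E.D.
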